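# Exact Leakage Thresholds and Error Floors for Adaptive Control with Learned Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a contraction metric is replaced by a learned approximation with error $\epsilon$, the cancellation behind direct adaptive control is no longer exact. The adaptive Neural Contraction Metric (aNCM) controller of Tsukamoto, Chung, and Slotine compensates with leakage of order $\epsilon^2$ and certifies a tracking error of order $\epsilon$. This paper determines how far these guarantees can be improved. As a global condition, their leakage threshold is sharp, including its constant. For bounded sets of initial conditions, the answer depends on the smoothness of the regressor along the target. With $k$ bounded derivatives, the least stabilizing leakage has order $\epsilon^{2k+2}$ and the least root-mean-square tracking error has order $\epsilon^{k+1}$. We find both leading constants exactly, by matching explicit examples with a modified Lyapunov function. Analytic regressors along bounded, analytically generated targets need no leakage for small $\epsilon$, whereas $C^\infty$ ones may need it for every $\epsilon>0$. No persistent excitation is assumed.

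## I. Introduction

Learned Lyapunov functions and contraction metrics make adaptive control available for systems that have no closed-form stability certificate. An approximation error in the feedback law only uses up part of the contraction rate. The same error in the adaptation law is more serious, because the parameter estimate has no stability margin of its own.

The aNCM framework [1] supplies such a margin through a leakage term $-\sigma\hat\theta$. For contraction rate $a$, regressor bound $g$, and learning error $\epsilon$, its stability condition is feasible exactly when $\sigma>g^2\epsilon^2/(4a)$. The resulting steady-state bound is at best of order $\epsilon$, and asymptotic tracking is established only for $\epsilon=0$.

In this paper, we find how much leakage and how much tracking error are unavoidable. Let $K$ bound the $k$th time derivative of the regressor along the target, with $K=g$ for $k=0$, and let $\bar\theta$ bound the unknown parameter. Define

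$$
\sigma_k=\frac{(2k+1)^{2k+1}}{(2k+2)^{2k+2}}\,\frac{K^2\epsilon^{2k+2}}{a^{2k+1}},\qquad
\sigma_k^*=\frac{K^2\epsilon^{2k+2}}{(k+1)a^{2k+1}},\qquad
E_k=K\bar\theta\Big(\frac{\epsilon}{a}\Big)^{k+1}.
\tag{1}
$$

Our main result (Corollary 1) is that, as $\epsilon\to0$, the least stabilizing leakage is $(1+o(1))\sigma_k$ and the least worst-case root-mean-square (RMS) error is $(1+o(1))E_k$. The latter is attained by the controller of [1] with $\sigma=\sigma_k^*$. For $a=K=\bar\theta=1$, the values are as follows.

| Regressor along the target | Least leakage | Optimal leakage | Least RMS error |
|---|---|---|---|
| Bounded | $\epsilon^2/4$ | $\epsilon^2$ | $\epsilon$ |
| One bounded derivative | $27\epsilon^4/256$ | $\epsilon^4/2$ | $\epsilon^2$ |
| Two bounded derivatives | $3125\epsilon^6/46656$ | $\epsilon^6/3$ | $\epsilon^3$ |
| Analytic (Corollary 2) | $0$ | $0$ | $0$ |

The threshold of [1] is the case $k=0$. The improvements for $k\ge1$ hold for initial parameter errors up to order $1/\epsilon$ and adaptation gains up to order $1/\epsilon^2$. Both ranges have the optimal order, since we give examples at each boundary that require the full leakage of [1].

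The lower bounds use a regressor that rotates so fast that the tracking error is almost orthogonal to it. A metric error of size $\epsilon$ can then cancel or reverse the parameter update. This requires a frequency of order $a/\epsilon$, at which a regressor with $k$ bounded derivatives has amplitude $O(\epsilon^k)$. The upper bounds show that no system in the class does worse.

*Related Work:* Leakage and the instabilities that it prevents are classical [3], [4]. Averaging theory [5], [6] describes the stability boundary of slow adaptation for a given exciting signal by a frequency-domain positivity condition. Our criterion (12) is of this type, and the idea of exciting a frequency at which positivity fails comes from that work. The closest work in aim is [7], which finds minimal regularization for the filtered-x LMS algorithm under norm-bounded linear model errors. Optimality of ultimate bounds under additive disturbances is studied in [8].

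Adaptive control with an exact contraction metric was developed in [2]. Work on learned certificates [1], [9], [10] gives sufficient conditions. To our knowledge, neither lower bounds for learned metrics nor the dependence on smoothness in (1) have been obtained before.

Our upper bound uses the Hardy–Littlewood–Pólya interpolation inequality [11], made pointwise by the calculus of quadratic differential forms [12]. Adding cross terms to a Lyapunov function is a standard device [13], and the Noetherian argument in Sec. V is of the kind used in [14].

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced norm, and $\|x\|_M^2=x^\top Mx$. In the examples, $\mathbb R^2$ is identified with $\mathbb C$, so that $v^\top w=\operatorname{Re}(\bar vw)$. For $c\in\mathbb C$, the map $w\mapsto c\bar w$ is a real symmetric matrix of norm $|c|$. Throughout, $0<\epsilon<1$.

## II. Adaptation with a Learned Metric

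The plant in [1, Theorem 2] is $\dot x=f(x)+B(x)u-\Delta(x)^\top\theta+d$. The target $x_d$ solves the same equation with input $u_d(x_d)$ and no disturbance, and the uncertainty is matched: $(\Delta(x)-\Delta(x_d))^\top=B(x)\varphi(x,x_d)^\top$. With $\mathtt e=x-x_d$, a learned metric $\mathcal M$, a scalar gain $\gamma>0$, and leakage $\sigma\ge0$, the controller is

$$
u=u_d-R^{-1}B^\top\mathcal M\mathtt e+\varphi^\top\hat\theta,\qquad
\dot{\hat\theta}=-\gamma(\varphi B^\top\mathcal M\mathtt e+\sigma\hat\theta).
\tag{2}
$$

Put $\tilde\theta=\hat\theta-\theta\in\mathbb R^p$ and call $G=B\varphi^\top\in\mathbb R^{n\times p}$ the regressor. Along a given target, the closed loop has the form

$$
\dot{\mathtt e}=F(t,\mathtt e)+G(t,\mathtt e)\tilde\theta+d(t),
\tag{3}
$$

$$
\dot{\hat\theta}=-\gamma(s+\sigma\hat\theta),\qquad s=G(t,\mathtt e)^\top\mathcal M(t,\mathtt e)\mathtt e .
\tag{4}
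$$

The same form arises, with $\varphi=\varphi(x)$, when (2) is used to track a trajectory of the nominal model, which is the problem posed in [2]. In that case $G$ need not vanish at $\mathtt e=0$. We study (3)–(4) directly, so as to cover both cases.

**Assumption 1.** The functions $F,G,\mathcal M,d$ are continuous and locally Lipschitz in $\mathtt e$, with $\|G\|\le g$, $\|\theta\|\le\bar\theta$, and $\|d\|\le\bar d$. There is a symmetric $C^1$ matrix $M(t,\mathtt e)$ such that $I\preceq M\preceq\chi I$, $\|\mathcal M-M\|\le\epsilon$, and, along (3),

$$
\frac12\frac{d}{dt}\|\mathtt e\|_M^2\le-a\|\mathtt e\|_M^2+\mathtt e^\top M(G\tilde\theta+d).
\tag{5}
$$

Here $a,g,\bar\theta>0$.

Inequality (5) is the one on which the proof of [1, Theorem 2] rests. In the notation of [1], we have normalized $\overline\omega=1$ and set $a=\alpha_{\rm NCM}$, $g=\bar b\bar\phi$, and $\epsilon=\epsilon_\ell$. For $V=\frac12(\|\mathtt e\|_M^2+\|\tilde\theta\|^2/\gamma)$, it gives

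$$
\dot V\le-a\|\mathtt e\|_M^2+\epsilon\|\mathtt e\|\|G\tilde\theta\|-\sigma\tilde\theta^\top\hat\theta+\sqrt\chi\,\bar d\,\|\mathtt e\|_M .
\tag{6}
$$

After substituting $\|G\tilde\theta\|\le g\|\tilde\theta\|$, the quadratic part of (6) is negative definite exactly when $\sigma>\sigma_0=g^2\epsilon^2/(4a)$. This is the condition of [1], and it makes all solutions bounded. We first optimize the resulting error bound.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $D=\sqrt\chi\,\bar d$, $E=(\epsilon g\bar\theta+D)/a$, and $\sigma=\epsilon gE/\bar\theta$. Then every solution satisfies*

$$
\limsup_{t\to\infty}\|\mathtt e(t)\|^2\le E^2+\frac{Y^2}{\gamma},\qquad Y=2\bar\theta+\frac{D}{2\sqrt{a\sigma}} .
$$

*If $\bar d=0$, then $E=E_0$, $\sigma=\sigma_0^*$, and $\limsup_{T\to\infty}T^{-1}\int_0^T\|\mathtt e\|^2dt\le E_0^2$ for every $\gamma$.*

*Proof.* Let $r=\|\mathtt e\|_M$ and $y=\|\tilde\theta\|$. Since $\sigma\bar\theta=\epsilon gE$, (6) gives

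$$
\dot V\le\Phi(r,y):=-ar^2+Dr+\epsilon g(r+E)y-\sigma y^2 .
$$

For $r>E$, maximizing over $y$ yields

$$
\Phi\le-ar^2+Dr+\frac{\epsilon g\bar\theta(r+E)^2}{4E}<r^2\Big(-a+\frac{D+\epsilon g\bar\theta}{E}\Big)=0 .
$$

For $r\le E$ and $y>Y$, we have $\Phi\le D^2/(4a)-\sigma y(y-2\bar\theta)<0$. Thus $\Phi<0$ whenever $2V>E^2+Y^2/\gamma$, uniformly on compact subsets of that region. This proves the first claim.

For $\bar d=0$, insert into (6) the relations $\epsilon gry\le(ar^2+\sigma y^2)/2$ and

$$
2\tilde\theta^\top\hat\theta=\|\tilde\theta\|^2+\|\hat\theta\|^2-\|\theta\|^2 .
\tag{7}
$$

We obtain $\dot V\le\frac a2(E_0^2-r^2)$, and integration gives the second claim. ∎

Smoothness is measured as follows.

**Assumption 2.** For an integer $k\ge1$ and constants $K\ge0$ and $L>0$, the function $G_0(t)=G(t,0)$ is $C^k$, and for all $t$, $\mathtt e$, and $w\in\mathbb R^p$,

$$
\|F(t,\mathtt e)\|\le L\|\mathtt e\|,\qquad\|G(t,\mathtt e)-G_0(t)\|\le L\|\mathtt e\|,
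\tag{8}
$$

$$
\|G_0^{(j)}\|\le L\quad(0\le j<k),\qquad\|G_0^{(k)}w\|\le K\|w\|+L\sum_{j<k}\|G_0^{(j)}w\| .
\tag{9}
$$

The last inequality holds in particular when $\|G_0^{(k)}\|\le K$. No bound is placed on any derivative of $\mathcal M$.

## III. Lower Bounds on Leakage and Tracking Error

This section constructs systems with $M=I$ and $d=0$, so that the learning error is the only imperfection.

The error bounds apply to more laws than (4). We call an adaptation law with $\hat\theta(0)=0$ *quiescent* if every solution of (3) with $\hat\theta\equiv0$ and $s\equiv0$ is also a closed-loop solution. This includes (4) with arbitrary time-varying gain and leakage, as well as its dead-zone, projection, and momentum variants. It excludes composite laws, which also use a prediction error.

### A. Sharpness of the Global Guarantees

The first example lies within the hypotheses of [1, Theorem 2], apart from the leakage condition.

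**Theorem 2.** *Let $\alpha,\rho,g>0$ with $\rho\epsilon<\alpha$. Take $n=2$, $p=1$, $f(x)=(\rho-\alpha)x$, $B=I$, and $R=\rho^{-1}I$, so that $M=I$ satisfies the contraction constraint of [1] with rate $\alpha$. In each case below, there are smooth $\Delta$ and $\mathcal M$, with $\|\varphi\|\le g$ and $\|\mathcal M-I\|\le\epsilon$ for all $x,x_d$, and a bounded periodic target with the stated property.*

*(a) If $\gamma>0$ and $0\le\sigma<g^2\epsilon^2/(4\alpha)$, then under (2) the tracking error grows exponentially from an initial condition with $\|\mathtt e(0)\|=2$ and $|\hat\theta(0)|\le2\sqrt\gamma+4\alpha/(g\epsilon)$.*

*(b) For some $|\theta|\le\bar\theta$, every quiescent law has a solution with $\|\mathtt e(t)\|\ge g\bar\theta\epsilon/\alpha$ for all $t$.*

*Proof.* Fix a smooth $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,\frac12]$ and equals one on $[1,\infty)$. For $r_0,\beta,\omega$ chosen below, put $N(x)=\psi(|x|/r_0)\,x/|x|$ and

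$$
\Delta(x)^\top=\tfrac g2e^{i\beta}N(x),\qquad\mathcal Mw=w-\epsilon e^{i\beta}N(\mathtt e)^2\bar w,\qquad x_d=-r_0e^{i\omega t}.
$$

The stated bounds hold because $|N|\le1$. The target is generated by $u_d=(i\omega+\alpha-\rho)x_d+\Delta(x_d)^\top\theta$.

Consider $\mathtt e=r(t)e^{i\omega t}$ with $r\ge2r_0$. Then $N(x)=N(\mathtt e)=-N(x_d)=e^{i\omega t}$. Hence $G=ge^{i\beta}e^{i\omega t}$ and $\mathcal M\mathtt e=(1-\epsilon e^{i\beta})\mathtt e$, and the closed loop reduces to

$$
\dot r+i\omega r=-\alpha r+(\rho\epsilon r+g\tilde\theta)e^{i\beta},\qquad s=gr(\cos\beta-\epsilon).
\tag{10}
$$

For (a), take $r_0=1$, $\theta=0$, and $\cos\beta=\epsilon/2$, and set $\alpha_1=\alpha-\rho\epsilon^2/2\in(0,\alpha)$. The real part of (10) and the law (4) become

$$
\dot r=-\alpha_1r+\tfrac12g\epsilon\hat\theta,\qquad\dot{\hat\theta}=\gamma(\tfrac12g\epsilon r-\sigma\hat\theta).
$$

Since $\alpha_1\sigma<g^2\epsilon^2/4$, the equation $(\lambda+\alpha_1)(\lambda+\gamma\sigma)=\gamma g^2\epsilon^2/4$ has a root $\lambda\in(0,g\epsilon\sqrt\gamma/2)$. With $m=2(\lambda+\alpha_1)/(g\epsilon)$, the pair $r=2e^{\lambda t}$, $\hat\theta=mr$ solves both equations. The imaginary part of (10) holds for $\omega=(\rho\epsilon+gm)\sin\beta$.

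For (b), take $\theta=-\bar\theta$, $\hat\theta\equiv0$, and $\cos\beta=\epsilon$, so that $s\equiv0$. Then (10) holds with the constants $r=g\bar\theta\epsilon/(\alpha-\rho\epsilon^2)$, $r_0=r/2$, and $\omega=(\rho\epsilon+g\bar\theta/r)\sin\beta$. ∎

**Remark 1.** Here $a=\alpha_{\rm NCM}=\alpha-\rho\epsilon$. Letting $\rho\to0$ shows that neither $\sigma_0$ nor $E_0$ can be multiplied by a constant smaller than one. In particular, the global convergence in [1, Corollary 1] does not extend to any $\epsilon>0$.

### B. Regressors with $k$ Bounded Derivatives

We now prove the lower bounds in (1). They hold for every adaptation gain and do not need large initial errors.

**Theorem 3.** *Let $k\ge0$ and $a,K>0$. In each case below, there is a system (3) with $n=2$, $p=1$, $F=-a\mathtt e$, and periodic $G(t)$ and $\mathcal M(t)$, such that $\|\mathcal M-I\|=\epsilon$ and $\|G^{(j)}\|\le K(\epsilon/a)^{k-j}$ for $0\le j\le k$.*

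*(a) For every $\gamma>0$, $0\le\sigma<\sigma_k$, and $\theta$, the solution of (3)–(4) diverges exponentially from all initial conditions outside a plane in $\mathbb R^3$, and $\mathtt e$ is unbounded.*

*(b) For $\theta=-\bar\theta$, every quiescent law has a solution with $\|\mathtt e(t)\|=E_k$ for all $t$.*

*Proof.* For $\tau,\omega>0$, write $a+i\omega=q\zeta$ with $q>0$ and $|\zeta|=1$, and take

$$
G(t)=\tau e^{i\omega t},\qquad\mathcal M(t)w=w-\epsilon\bar\zeta e^{2i\omega t}\bar w .
\tag{11}
$$

In the rotating coordinate $z=e^{-i\omega t}\mathtt e$, the system is time-invariant:

$$
\dot z=-q\zeta z+\tau\tilde\theta,\qquad s=\tau\operatorname{Re}\big((1-\epsilon\zeta)z\big).
$$

Together with (4), this is an affine system on $\mathbb R^3$. A number $\lambda\ge0$ is an eigenvalue of its linear part if

$$
\Lambda(\lambda):=\lambda+\gamma\sigma+\gamma\tau^2\operatorname{Re}\frac{1-\epsilon\zeta}{\lambda+q\zeta}=0 .
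$$

As $\Lambda(\lambda)\to\infty$ for $\lambda\to\infty$, there is a positive eigenvalue whenever $\Lambda(0)<0$, that is, whenever

$$
\sigma<\tau^2\Big(\frac\epsilon q-\frac a{q^2}\Big).
\tag{12}
$$

The component of the state along a corresponding left eigenvector then diverges exponentially, except from one initial value of that component. The error $\mathtt e$ is unbounded, since otherwise $\hat\theta$ would grow at most linearly.

Now let $q\ge a/\epsilon$, $\omega=\sqrt{q^2-a^2}$, and $\tau=Kq^{-k}$. Then $\|G^{(j)}\|\le Kq^{j-k}$, as required. For (a), choose

$$
q=\frac{(2k+2)a}{(2k+1)\epsilon},
$$

for which the right side of (12) equals $\sigma_k$.

For (b), choose $q=a/\epsilon$. With $\hat\theta\equiv0$, the point $z=\tau\bar\theta/(q\zeta)$ is an equilibrium. At that point, $s=\tau^2\bar\theta(a/q^2-\epsilon/q)=0$ and $|z|=E_k$. ∎

**Remark 2.** These examples satisfy $\|\dot{\mathcal M}\|\le4a$, so their time variation stays bounded as $\epsilon\to0$. They also show that $E$ in Theorem 1 is optimal for $\chi=1$ and any $\bar d$. Apply (b) with $k=0$ and rate $a_1=\epsilon g\bar\theta/E$. Along the resulting solution, $-a_1\mathtt e=-a\mathtt e+d$ with $\|d\|=(a-a_1)E=\bar d$.

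### C. Large Adaptation Gains

At gains of order $\epsilon^{-2}$, even a constant regressor requires the full leakage $\sigma_0$.

**Theorem 4.** *Let $n=p=2$, $F=-a\mathtt e$, $G=gI$, and $\theta=0$. If $a+\gamma\sigma<\epsilon g\sqrt\gamma$, there is a periodic $\mathcal M(t)$ with $\|\mathcal M-I\|\le\epsilon$ for which the linear system (3)–(4) is exponentially unstable. In particular, every $\sigma<\sigma_0$ fails at $\gamma=4a^2/(\epsilon g)^2$.*

*Proof.* Let $\xi=\epsilon g\sqrt\gamma/2$ and $m_\pm=(a\pm\gamma\sigma)/2$, so that $|m_-|\le m_+<\xi$. Then $\omega^2:=\gamma g^2-\xi^2-m_-^2$ is positive. The number $\lambda=\xi-m_++i\omega$ has positive real part, and

$$
(\lambda+a)(\lambda+\gamma\sigma)=(\xi+i\omega)^2-m_-^2=-\gamma g^2(1-c),\qquad c=\frac{2\xi(\xi+i\omega)}{\gamma g^2}.
$$

Since $\xi^2+\omega^2\le\gamma g^2$, we have $|c|\le\epsilon$. Take $\mathcal M(t)w=w-ce^{2i\omega t}\bar w$. For $\mathtt e=e^{\lambda t}$ we get $\mathcal M\mathtt e=(1-c)\mathtt e$, so $\mathtt e$ and $\hat\theta=(\lambda+a)\mathtt e/g$ solve (3)–(4). ∎

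## IV. Attaining the Lower Bounds

This section shows that the constants of Theorem 3 are optimal. The step to be improved is the estimate $\|G\tilde\theta\|\le g\|\tilde\theta\|$ in (6). By (3), $G\tilde\theta$ is essentially $\dot{\mathtt e}$, and a first derivative can be interpolated between the function and its derivative of order $k+1$.

### A. A Modified Lyapunov Function

Let $z_0,\dots,z_{k+1}\in\mathbb R^n$ and $Z=(z_0,\dots,z_k)$. For a quadratic form $Q(Z)$, write $\mathcal DQ=\sum_{j=0}^k(\partial Q/\partial z_j)^\top z_{j+1}$ for its derivative along $\dot z_j=z_{j+1}$.

**Lemma 1.** *For $k\ge1$ and $\mu>0$, there is a form $Q=\sum_{j,l\le k}P_{jl}z_j^\top z_l$, with real coefficients depending only on $k$ and $\mu$, such that*

$$
\|z_1\|^2+\mathcal DQ\le(1+\mu)\frac{k\|z_0\|^2+\|z_{k+1}\|^2}{k+1}-\frac{\mu\|Z\|^2}{(k+1)^2}.
\tag{13}
$$

*Proof.* Consider the even polynomial

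$$
\Pi(\nu)=\sum_{m=0}^{k+1}\Pi_m\nu^{2m}=(1+\mu)\frac{k+\nu^{2k+2}}{k+1}-\nu^2-\frac{\mu}{(k+1)^2}\sum_{j=0}^k\nu^{2j}.
$$

The arithmetic–geometric mean inequality gives $\nu^2\le(k+\nu^{2k+2})/(k+1)$, and each $\nu^{2j}$ in the sum is at most $k+\nu^{2k+2}$. Thus $\Pi\ge0$ on $\mathbb R$. By spectral factorization, there are real $\pi_0,\dots,\pi_{k+1}$ with

$$
\Pi(\nu)=\Big|\sum_j\pi_j(i\nu)^j\Big|^2=\sum_{j,l}\pi_j\pi_l\operatorname{Re}(i^{j-l})\,\nu^{j+l}.
$$

Call two forms equivalent if they differ by some $\mathcal DQ$. For $j,l\le k$, we have $\mathcal D(z_j^\top z_l)=z_{j+1}^\top z_l+z_j^\top z_{l+1}$. Repeated use of this identity shows, for $j,l\le k+1$, that $z_j^\top z_l$ is equivalent to zero when $j+l$ is odd, and to $\operatorname{Re}(i^{j-l})\|z_{(j+l)/2}\|^2$ when $j+l$ is even. Hence, for some $Q$,

$$
0\le\Big\|\sum_j\pi_jz_j\Big\|^2=\sum_m\Pi_m\|z_m\|^2-\mathcal DQ,
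$$

which is (13). ∎

For $b>0$, put

$$
A(b)=a-\frac{2k+1}{2k+2}\,b,\qquad S(b)=\frac{K^2\epsilon^{2k+2}}{(2k+2)b^{2k+1}} .
$$

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, and fix $b>0$ and $\kappa\in(0,1)$. There are $\delta_1,C_1>0$, depending only on $b,\kappa,k,a,\chi,g,K,L$, with the following property. If $\gamma\sigma\le a$ and $\epsilon(1+\sqrt\gamma)\le\delta_1$, there is a function $U(t,\mathtt e,\tilde\theta)$ with $V/2\le U\le3V/2$ such that, whenever $\epsilon\|\tilde\theta\|\le\delta_1$,*

$$
\dot U\le-(A(b)-\kappa a)\|\mathtt e\|_M^2+(1+\kappa)S(b)\|\tilde\theta\|^2-\sigma\tilde\theta^\top\hat\theta+\kappa\sigma\|\hat\theta\|^2+C_1\bar d^{\,2}.
\tag{14}
$$

*Proof.* Choose $\mu>0$ with $(1+\mu)^2\le1+\kappa$ and $\mu b\le\kappa a/2$, and take $Q$ from Lemma 1. Let $\delta_1\le\min\{1,b\}$, so that $h=\epsilon/b\le1$, and define

$$
z_0=\mathtt e,\qquad z_j=h^jG_0^{(j-1)}\tilde\theta\quad(1\le j\le k+1),\qquad U=V+\frac\epsilon2Q(Z).
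$$

Below, $C$ denotes constants that depend only on the quantities listed in the lemma, and not on $\delta_1$.

By (9) and $\epsilon^2\gamma\le1$, we have $\|Z\|^2\le\|\mathtt e\|^2+C\epsilon^2\|\tilde\theta\|^2\le CV$. Thus $|U-V|\le C\delta_1V\le V/2$ for small $\delta_1$.

Along (3)–(4), we have $\dot z_j=z_{j+1}/h+v_j$ for $0\le j\le k$, where

$$
v_0=F+(G-G_0)\tilde\theta+d,\qquad v_j=-\gamma h^jG_0^{(j-1)}(s+\sigma\hat\theta)\quad(j\ge1).
$$

Using (8), (9), and $\|s\|\le g(\chi+1)\|\mathtt e\|$, we get

$$
\begin{aligned}
\epsilon\|v_j\|&\le C(\epsilon+\epsilon\|\tilde\theta\|+\epsilon^2\gamma)\|\mathtt e\|+C\epsilon^2\gamma\sigma\|\hat\theta\|+\epsilon\bar d\\
&\le C\delta_1\big(\|Z\|+\sqrt\sigma\|\hat\theta\|+\bar d\big).
\end{aligned}
$$

The second line uses $\epsilon^2\gamma\sigma=\epsilon(\epsilon\sqrt\gamma)\sqrt{\gamma\sigma}\sqrt\sigma\le\delta_1\sqrt{a\sigma}$. Since $\epsilon/h=b$, it follows that

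$$
\frac\epsilon2\frac{d}{dt}Q(Z)\le\frac b2\mathcal DQ+C\delta_1\big(\|Z\|^2+\sigma\|\hat\theta\|^2+\bar d^{\,2}\big).
$$

The learning-error term in (6) satisfies

$$
\epsilon\|\mathtt e\|\|G\tilde\theta\|\le b\|z_0\|\|z_1\|+\epsilon L\|\tilde\theta\|\|\mathtt e\|^2\le\frac b2\big(\|z_0\|^2+\|z_1\|^2\big)+L\delta_1\|Z\|^2 .
$$

Also, (9) gives $\|z_{k+1}\|\le Kh^{k+1}\|\tilde\theta\|+Ch\|Z\|$, and hence

$$
\|z_{k+1}\|^2\le(1+\mu)K^2h^{2k+2}\|\tilde\theta\|^2+C\delta_1\|Z\|^2 .
$$

Combining these three estimates with (6) and (13) yields

$$
\begin{aligned}
\dot U\le{}&-(A(b)-\mu b)\|\mathtt e\|_M^2+(1+\mu)^2S(b)\|\tilde\theta\|^2-\sigma\tilde\theta^\top\hat\theta+\sqrt\chi\,\bar d\,\|\mathtt e\|_M\\
&-\Big(\frac{b\mu}{2(k+1)^2}-C\delta_1\Big)\|Z\|^2+C\delta_1\big(\sigma\|\hat\theta\|^2+\bar d^{\,2}\big).
\end{aligned}
$$

Choose $\delta_1$ so that $C\delta_1\le\min\{\kappa,\,b\mu/(2(k+1)^2)\}$. The bound $\sqrt\chi\,\bar d\,\|\mathtt e\|_M\le\frac{\kappa a}2\|\mathtt e\|_M^2+\frac{\chi\bar d^{\,2}}{2\kappa a}$ then gives (14). ∎

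### B. Stability with the Least Leakage

In the next theorem, $\sigma=0$ is allowed when $K=\bar d=0$, and $\bar d/\sqrt\sigma$ is then read as zero.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, and let $\eta\in(0,1)$. There are $\delta,c,C>0$, depending only on $\eta,k,a,\chi,g,K,L$, such that the following holds whenever $\sigma\ge(1+\eta)\sigma_k$, $\gamma\sigma\le a$, and*

$$
\epsilon\Big(1+\sqrt\gamma+\sqrt\gamma\,\|\mathtt e(0)\|+\|\hat\theta(0)\|+\bar\theta+\frac{\bar d}{\sqrt\sigma}\Big)\le\delta .
\tag{15}
$$

*(a) The solution of (3)–(4) exists for all $t\ge0$, and*

$$
V(t)\le3V(0)e^{-c\gamma\sigma t}+\frac C\gamma\Big(\bar\theta^2+\frac{\bar d^{\,2}}\sigma\Big)\big(1-e^{-c\gamma\sigma t}\big).
\tag{16}
$$

*(b) If $K>0$ and $\sigma=\sigma_k^*$, which is at least $4\sigma_k$, then*

$$
\limsup_{T\to\infty}\frac1T\int_0^T\|\mathtt e\|^2dt\le(1+\eta)E_k^2+C\bar d^{\,2}.
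$$

*(c) If $K=\sigma=\bar d=0$, then $\mathtt e(t)\to0$.*

*Proof.* (a) Let $b_k=(2k+2)a/(2k+1)$, so that $A(b_k)=0$ and $S(b_k)=\sigma_k$. Choose $b<b_k$ close to $b_k$, and then $\kappa$ small, so that

$$
a':=A(b)-\kappa a>0,\qquad2\ell:=1-2\kappa-\frac{1+\kappa}{1+\eta}\Big(\frac{b_k}b\Big)^{2k+1}>0 .
$$

Then $(1+\kappa)S(b)\le(1-2\kappa-2\ell)\sigma$. We also have

$$
-\tilde\theta^\top\hat\theta\le-(1-\ell)\|\tilde\theta\|^2+\frac{\bar\theta^2}{4\ell},\qquad\|\hat\theta\|^2\le2\|\tilde\theta\|^2+2\bar\theta^2 .
$$

Take $\delta<\delta_1$. While $\epsilon\|\tilde\theta\|\le\delta_1$, Lemma 2 and $\gamma\sigma\le a$ give

$$
\dot U\le-a'\|\mathtt e\|_M^2-\ell\sigma\|\tilde\theta\|^2+C(\sigma\bar\theta^2+\bar d^{\,2})\le-c\gamma\sigma U+C(\sigma\bar\theta^2+\bar d^{\,2}).
\tag{17}
$$

The comparison lemma and $V/2\le U\le3V/2$ yield (16) on this time interval. By (15) and (16),

$$
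\epsilon^2\|\tilde\theta\|^2\le2\epsilon^2\gamma V\le C\delta^2
\tag{18}
$$

on the same interval. Choose $\delta$ with $C\delta^2<\delta_1^2$. Then $\epsilon\|\tilde\theta\|$ starts below $\delta_1$ and can never reach it. Thus (16) holds throughout the interval of existence, which is therefore $[0,\infty)$.

(b) Apply Lemma 2 again, now with $b=a$ and a small $\kappa<1/(2k+2)$. After decreasing $\delta$, (18) shows that its hypotheses hold at all times. We have $A(a)=a/(2k+2)$ and $S(a)=\sigma/2$. By (7) and $\|\tilde\theta\|^2\le2\|\hat\theta\|^2+2\bar\theta^2$,

$$
\frac{1+\kappa}2\|\tilde\theta\|^2-\tilde\theta^\top\hat\theta+\kappa\|\hat\theta\|^2\le\frac{1+2\kappa}2\bar\theta^2-\Big(\frac12-2\kappa\Big)\|\hat\theta\|^2 .
$$

Since $\kappa<1/4$ and $\sigma\bar\theta^2/2=aE_k^2/(2k+2)$, (14) gives

$$
\dot U\le\frac a{2k+2}\Big((1+2\kappa)E_k^2-\big(1-(2k+2)\kappa\big)\|\mathtt e\|^2\Big)+C_1\bar d^{\,2}.
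$$

Integrate and use $U\ge0$. The claim follows when $\kappa$ is chosen so that $(1+2\kappa)/(1-(2k+2)\kappa)\le1+\eta$.

(c) By (17), $\mathtt e$ is square integrable. By (3), (8), and (16), $\dot{\mathtt e}$ is bounded. Barbalat's lemma gives $\mathtt e\to0$. ∎

Theorems 3 and 5 together determine the optimal constants.

**Corollary 1.** *Fix $k\ge1$, positive $a,g,K,\bar\theta,\gamma,r$, and constants $\chi\ge1$ and $L\ge a$. Consider all systems (3)–(4), in all dimensions, that satisfy Assumptions 1 and 2 with $d=0$, and all initial conditions with $\|\mathtt e(0)\|,\|\hat\theta(0)\|\le r$. Let $\sigma_{\min}(\epsilon)$ be the infimum of the leakages for which all these solutions are bounded. Let $E_{\min}(\epsilon)$ be the infimum over $\sigma$ of the worst-case value of $\limsup_{T\to\infty}(T^{-1}\int_0^T\|\mathtt e\|^2dt)^{1/2}$. Then*

$$
\lim_{\epsilon\to0}\frac{\sigma_{\min}(\epsilon)}{\sigma_k}=1,\qquad\lim_{\epsilon\to0}\frac{E_{\min}(\epsilon)}{E_k}=1 .
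$$

*Under Assumption 1 alone, $\sigma_{\min}=\sigma_0$ and $E_{\min}=E_0$ for every $\epsilon$.*

*Proof.* For small $\epsilon$, the systems of Theorem 3 belong to the class and $E_k\le r$. This gives $\sigma_{\min}\ge\sigma_k$ and $E_{\min}\ge E_k$. For each $\eta$, the hypotheses of Theorem 5 hold with $\sigma=(1+\eta)\sigma_k$ and with $\sigma=\sigma_k^*$ once $\epsilon$ is small, which gives the upper bounds. The last statement follows from (6), Theorem 1, and Theorem 3 with $k=0$. ∎

**Remark 3.** The restrictions on $\gamma$ and $\hat\theta(0)$ in (15) have the optimal order. The systems of Theorems 2(a) and 4 satisfy Assumption 2 with $k=1$, $K=0$, and $L$ independent of $\epsilon$. They nevertheless need leakage of order $\epsilon^2$, the first when $\|\hat\theta(0)\|$ is of order $1/\epsilon$ and the second when $\sqrt\gamma$ is.

**Remark 4.** The mean square in Theorem 5(b) cannot be replaced by the peak value, because of bursting [15]. Take $n=p=1$, $\mathcal M=M=1$, $F=-a\mathtt e$, $\gamma\ge1$, $\sigma>0$, and $\theta=-\bar\theta$. Let $G(t)\ge0$ be a smooth pulse supported in $[0,1]$ with integral $m\in(0,1]$, and start from $\mathtt e=\hat\theta=0$.

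Choose $t_1\le1$ with $\sqrt\gamma\int_0^{t_1}G=m$, and let $H=\max_{[0,t_1]}|\mathtt e|$. Then $|\hat\theta|\le\sqrt\gamma\,mH$ on $[0,t_1]$, so $H\ge\mathtt e(t_1)\ge e^{-a}m\bar\theta/\sqrt\gamma-m^2H$. Repeating the pulse after sufficiently long pauses gives $\limsup|\mathtt e|\ge e^{-a}m\bar\theta/(2\sqrt\gamma)$. The residual term $\bar\theta^2/\gamma$ in (16) therefore has the right order.

## V. Application to Adaptation without Leakage

Theorem 5(c) gives exact tracking with an inexact metric whenever $K=0$. One such case is the setting of [1, Theorem 2] under the Lipschitz bounds (8), because the matching condition there forces $G_0\equiv0$. For fixed $\gamma$ and $\bar\theta$, the convergence in [1, Corollary 1] thus survives small learning errors on a ball of initial conditions whose radius has order $1/\epsilon$. By Theorem 2(a), this order is optimal.

Exact tracking also holds for a large class of regressors that do not vanish on the target.

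**Corollary 2.** *Let $X$ and $\Psi$ be real analytic near a compact set $\mathcal S$. Suppose that $\dot x_d=X(x_d)$, $x_d(t)\in\mathcal S$, and $G_0(t)=\Psi(x_d(t))$, and that Assumption 1 and (8) hold with $d=0$. For every $\gamma,r>0$, there is $\epsilon_0>0$, independent of $\mathcal M$ and of the particular target, with the following property. If $\epsilon\le\epsilon_0$, $\sigma=0$, and $\|\mathtt e(0)\|,\|\hat\theta(0)\|\le r$, then $V(t)\le3V(0)$ and $\mathtt e(t)\to0$.*

*Proof.* Let $\Psi_j$ be the $j$th derivative of $\Psi$ along $X$, taken entrywise, so that $G_0^{(j)}=\Psi_j(x_d)$. The ring $\mathcal O_y$ of analytic germs at $y\in\mathcal S$ is Noetherian. The submodules of $\mathcal O_y^p$ generated by the rows of $\Psi_0,\dots,\Psi_j$ increase with $j$, so they stabilize. Thus, for some $k_y\ge1$, there are analytic matrices $C_j$ with

$$
\Psi_{k_y}=\sum_{j<k_y}C_j\Psi_j
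$$

near $y$. Differentiating along $X$ gives a relation of the same type for every $k\ge k_y$.

Cover $\mathcal S$ by finitely many neighborhoods, each relatively compact in the domain of such a relation, and let $k$ be the largest of their indices $k_y$. The coefficients are bounded on these neighborhoods, so (9) holds with $K=0$ after increasing $L$. Theorem 5(a) and (c) now apply. ∎

Analyticity cannot be weakened to infinite differentiability.

**Proposition 1.** *Let $X(x)=ix$ on the closed unit disc, $F=-a\mathtt e$, and $M=I$. There is a single $C^\infty$ function $\Psi$ with the following property. For every $\epsilon$, some target and some $\mathcal M$ with $\|\mathcal M-I\|\le\epsilon$ make (3)–(4), with $G=\Psi(x_d(t))$ and $\sigma=0$, exponentially unstable for all $\gamma>0$.*

*Proof.* Take a smooth $\psi$ supported in $(\frac34,\frac54)$ with $\psi(1)=1$, and set

$$
\Psi(x)=\sum_{l\ge1}e^{-l^2}\psi(2^l|x|)\Big(\frac x{|x|}\Big)^l,\qquad\Psi(0)=0 .
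$$

The derivatives of order $j$ of the $l$th term are $O(l^j2^{lj}e^{-l^2})$, so $\Psi$ is $C^\infty$. Along $x_d=2^{-l}e^{it}$, the regressor is $e^{-l^2}e^{ilt}$. This is (11) with $\omega=l$, and (12) holds with $\sigma=0$ as soon as $l>a/\epsilon$. ∎

## VI. Conclusion

We have determined the cost of a metric learning error in direct adaptive control with matched uncertainty. The global leakage condition of [1] cannot be weakened. On bounded sets of initial conditions, each bounded derivative of the regressor reduces the required leakage by a factor of order $\epsilon^2$ and the RMS tracking error by a factor of order $\epsilon$, with the exact constants in (1).

For $k\ge1$, the upper bounds are asymptotic in $\epsilon$, and we have not optimized the constant $\delta$ in (15). The best peak error at gains beyond (15), and matching upper bounds for the parameter-dependent metrics of [1, Theorem 4], are not determined here.
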